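# Asymptotically optimal sequences of vectors for the spectrahedral relaxation of Eulerian rigidly convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schweighofer's spectrahedral relaxation, applied to the $n$-th multivariate Eulerian polynomial and restricted to the diagonal, bounds the extreme roots of the univariate Eulerian polynomial. González Nevado guessed vectors certifying, for even $n$, a gain of $(\frac38+o(1))(\frac98)^{n/2}$ over the univariate relaxation. We compute the optimal bound, over all vectors and for both parities, up to an error that tends to $0$ exponentially as $n\to\infty$. The optimal gain is asymptotic to $\kappa(\frac98)^{n+1}$, where $\kappa$ is an explicit series with $0.134<\kappa<0.136$. We give vectors attaining it. In the limit, the multivariate relaxation removes exactly the fraction $\kappa$ of the error of the univariate one, uniformly over positive directions whose coordinates have bounded ratios. Finally, adding the ascent variables yields a strictly larger constant on the diagonal.

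## 1. Introduction

Eulerian polynomials are real rooted and have a natural multivariate lifting. This makes them a good test for methods that approximate convex semialgebraic sets by spectrahedra. We first recall the sets to be approximated.

**Definition 1.1 (Real zero polynomials and rigidly convex sets).** A polynomial $p\in\mathbb R[\mathbf x]$ is *real zero* (RZ) if $p(0)\ne0$ and $t\mapsto p(tv)$ has only real roots for every real vector $v$. Its *rigidly convex set* $\operatorname{rcs}(p)$ is the closure of the connected component of $\{p\neq0\}$ containing the origin.

The lifting is due to Brändén, see [1, 6].

**Construction 1.2 (Multivariate Eulerian polynomials).** The larger of two adjacent letters of a permutation $\sigma$ is a *descent top* if it stands on the left, and an *ascent top* if it stands on the right. Write $\mathcal{DT}(\sigma)$ and $\mathcal{AT}(\sigma)$ for the sets of these letters, and put
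$$A_n^h(\mathbf x,\mathbf y)=\sum_{\sigma\in\mathfrak S_{n+1}}\ \prod_{i+1\in\mathcal{DT}(\sigma)}x_i\prod_{i+1\in\mathcal{AT}(\sigma)}y_i,\qquad A_n(\mathbf x)=A_n^h(\mathbf x,\mathbf 1).$$
The polynomial $A_n^h$ is homogeneous of degree $n$ and real stable [6, Theorem 3.2]. The polynomial $A_n$ is RZ [4, Corollary 6.9], and $A_n(t,\dots,t)$ is the univariate Eulerian polynomial of degree $n$.

Schweighofer [9] attached to each RZ polynomial $p$ a small linear matrix polynomial (LMP) whose spectrahedron $S(p)$ contains $\operatorname{rcs}(p)$; see also Sawall and Schweighofer [8]. González Nevado [3, 4, 5] measured the accuracy of $S(A_n)$ through the root bound that it gives on the diagonal. This bound is a generalized eigenvalue, which he estimated from one side by guessing eigenvectors.

We estimate it from both sides, and the two estimates agree up to $o(1)$. The main observation is that the LMP, evaluated at the true root and rescaled, converges to an infinite matrix that a change of basis makes tridiagonal.

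Our subject is the accuracy of $S(A_n)$. The root itself can be located by other means, such as Sobolev's estimates and the Dandelin–Lobachevsky–Gräffe method, both discussed in [3, Chapters 9–11]. We claim no novelty for its asymptotic expansion.

## 2. Contents

Section 3 recalls the previous bounds and states the main theorem. Sections 4 and 5 describe the relaxation and its entries. Section 6 gives a criterion for a vector to be almost optimal. We compute the limit of the LMP in Section 7, solve the limiting equations in Section 8 and prove the main theorem in Section 9. Section 10 treats a simpler vector and a lifting with more variables. Section 11 concludes.

## 3. Overview

We compare three numbers along each positive direction.

**Notation 3.1 (The root and its two bounds).** For $w\in\mathbb R_{>0}^n$ write
$$A_n(tw)=\sum_{k=0}^ne_kt^k=\prod_{k=1}^n(1+\rho_kt),\qquad \rho(w):=\rho_1\ge\dots\ge\rho_n>0 .$$
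The ray $\{-tw: t\ge0\}$ leaves $\operatorname{rcs}(A_n)$ at $t=1/\rho(w)$. Define $\operatorname{mult}(w)$ by requiring that it leave $S(A_n)$ at $t=1/\operatorname{mult}(w)$. Define $\operatorname{un}(w)$ in the same way from the relaxation of the univariate polynomial $A_n(tw)$. Then
$$\operatorname{un}(w)\le\operatorname{mult}(w)\le\rho(w).$$
For $w=\mathbf 1$ we write $\operatorname{un}(n)$, $\operatorname{mult}(n)$ and $\rho(n)$. By palindromicity, $-\rho(n)$ is the leftmost root of the univariate Eulerian polynomial.

Each nonzero $v\in\mathbb R^{n+1}$ gives a linearized bound $\operatorname{mult}_v\le\operatorname{mult}$, see (4) below. The vectors of [4] give $\operatorname{mult}_v(n)-\operatorname{un}(n)\sim\frac12(\frac34)^n$. The best earlier estimate known to us is the following.

**Theorem 3.2 (Previous bound [5, Lemma 13.2]).** *For $n=2m$, a suitable $y$ and $v=(y,(-2^{m-i})_{i=3}^m,0,\frac12,(1)_{i=1}^m)$,*
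$$\operatorname{mult}_v(n)-\operatorname{un}(n)\sim\tfrac38\left(\tfrac98\right)^{n/2}.$$

Whether better vectors exist is left open in [5, Remark 15.1]. Our answer involves three constants.

**Definition 3.3 (The constants).** Throughout the paper,
$$a_k=(\tfrac34)^k,\qquad b_k=(\tfrac12)^k,\qquad c_k=(\tfrac23)^k,\qquad \eta_k=(1-2b_k)(1-c_k),\qquad\vartheta=\tfrac{27}{32}.$$
Note that $a_kc_k=b_k$ and $\eta_0=\eta_1=0$. Put $P_1=\frac43$, $G_1=\frac23$, $G_1'=2$ and, for $k\ge2$,
$$P_k=1+\frac{c_k}2+4\eta_k+3\eta_{k-1}-\frac{12\eta_{k-1}^2}{P_{k-1}},$$
$$G_k=c_k+\frac{3\eta_{k-1}}{P_{k-1}}G_{k-1},\qquad G'_k=4b_k+\frac{3\eta_{k-1}}{P_{k-1}}G'_{k-1}.$$
Finally, set
$$\kappa=\sum_{k\ge1}\frac{G_k^2}{8a_kP_k},\quad \mu=\sum_{k\ge1}\frac{G_kG_k'}{8a_kP_k},\quad \nu=\sum_{k\ge1}\frac{(G_k')^2}{8a_kP_k},\quad \gamma_n=\kappa+\frac{(1-\mu)^2}{n-1-\nu}.$$

Section 8 shows that these series converge geometrically and that $0.134<\kappa<0.136$. Numerically $\mu\approx0.29$ and $\nu\approx0.72$, but we do not use these two values.

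**Theorem 3.4 (The optimal bound).** *Fix $K\ge1$ and put $\Delta=e_2^2/e_1^3$. As $n\to\infty$, uniformly for $w\in[1,K]^n$, we have $\Delta\asymp(\frac98)^n$ and*
$$\operatorname{mult}(w)-\operatorname{un}(w)=\Big(\gamma_n-\frac1{n-1}\Big)\Delta+O(\vartheta^n),\tag{1}$$
$$\rho(w)-\operatorname{mult}(w)=(1-\gamma_n)\Delta-\frac{2e_3}{e_1^2}+O(\vartheta^n).\tag{2}$$
*On the diagonal,*
$$\operatorname{mult}(n)-\operatorname{un}(n)\sim\kappa\left(\tfrac98\right)^{n+1}$$
*and*
$$\operatorname{mult}(n)=2^{n+1}-\left(\tfrac32\right)^{n+1}-(2-\gamma_n)\left(\tfrac98\right)^{n+1}+3+O(\vartheta^n).$$

This doubles the exponent of Theorem 3.2 and removes the parity restriction. No sequence of vectors can improve the new exponent or its constant.

## 4. Preliminaries

We recall the relaxation in the language of quadratic forms.

**Definition 4.1 ($L$-form and relaxation [9]).** Let $p$ be RZ with $p(0)=1$. The linear form $L_p$ on $\mathbb R[\mathbf x]$ is determined by $L_p(1)=\deg p$ and the following identity of power series in $\mathbf t$:
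$$\log p(\mathbf t)=\sum_{k\ge1}\frac{(-1)^{k-1}}kL_p\big((\mathbf t\cdot\mathbf x)^k\big).\tag{3}$$
The spectrahedron $S(p)$ consists of the points $\mathbf t$ such that $L_p((1+\mathbf t\cdot\mathbf x)f^2)\ge0$ for all $f$ of degree at most one. It contains $\operatorname{rcs}(p)$ [9, Theorem 3.35].

We also need determinantal representations in two variables.

**Theorem 4.2 (Helton–Vinnikov [7]).** *If $p\in\mathbb R[t,\lambda]$ is RZ of degree $d$ and $p(0)=1$, then $p=\det(I+tD+\lambda V)$ for real symmetric $d\times d$ matrices $D$ and $V$.*

**Convention 4.3 (Standing notation).** From now on $K$ is fixed, $w\in[1,K]^n$, and $n$ is large in terms of $K$. Implied constants depend only on $K$. We write
$$L=L_{A_n},\quad s=w\cdot\mathbf x,\quad z_i=2^{-i}x_i,\quad \rho=\rho_1,\quad r=\rho_2+\dots+\rho_n,\quad\varepsilon=(\tfrac34)^n.$$
Let $\mathcal A$ be the space of polynomials of degree at most one. We identify $v\in\mathbb R^{n+1}$ with $f=v_0+\sum_iv_ix_i\in\mathcal A$.

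Lemma 5.2 will show that $\|f\|^2:=L(f^2)$ is positive definite on $\mathcal A$. The linearized bound given by $f\ne0$ is
$$\operatorname{mult}_f=\frac{L(sf^2)}{L(f^2)}.\tag{4}$$
Its maximum over $\mathcal A$ is $\operatorname{mult}(w)$. By (3), $L(s^j)=\sum_k\rho_k^j$ for all $j\geq0$, and these are also the values of the $L$-form of $A_n(tw)$. Hence the maximum of (4) over $\operatorname{span}(1,s)$ is $\operatorname{un}(w)$.

The largest of the numbers $\rho_k$ dominates all the others.

**Lemma 4.4 (Sizes).** *Let $e_k'$ be the elementary symmetric functions of $\rho_2,\dots,\rho_n$. Then $e_k\asymp(k+1)^n$ for $k\le3$, and*
$$\rho=e_1(1+O(\varepsilon)),\qquad r=\frac{e_2}{e_1}(1+O(\varepsilon)),\qquad e_2'=\frac{e_3}{e_1}(1+O(\varepsilon)).$$
*In particular $r/\rho\asymp\varepsilon$, $r^2/\rho=\Delta(1+O(\varepsilon))$ and $\Delta\varepsilon\asymp\vartheta^n$.*

*Proof.* For $w=\mathbf 1$, the coefficient $e_k$ is the Eulerian number
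$$\sum_{j=0}^k(-1)^j\binom{n+2}{j}(k+1-j)^{n+1}.\tag{5}$$
In general it lies between this number and $K^k$ times it. From $\rho e_1\ge\sum_k\rho_k^2=e_1^2-2e_2$ we get $r\le2e_2/e_1=O(\varepsilon e_1)$. It remains to use $e_2=\rho r+e_2'$ and $e_3=\rho e_2'+e_3'$, together with $0\le e_2'\le r^2$ and $0\le e_3'\le re_2'$. ∎

## 5. Counting descent tops and $L$-forms

Let $R_J$ be the coefficient of $\prod_{j\in J}x_j$ in $A_n$, and let $F_J=\sum_{I\subseteq J}R_I$. Thus
$$0\le R_J\le F_J,\qquad R_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}F_I.$$
For $i<j<k$ one has
$$F_\emptyset=1,\qquad F_i=2^i,\qquad F_{ij}=(\tfrac32)^i2^j,\qquad F_{ijk}=(\tfrac43)^i(\tfrac32)^j2^k.\tag{6}$$
See [4] or [5, Section 6]. The equivalent count for excedance sets is due to Ehrenborg and Steingrímsson [2].

Since $A_n$ is multiaffine, (3) gives, for distinct $i,j,k$ and arbitrary $l$,
$$L(x_i)=R_i,\quad L(x_i^2)=R_i^2,\quad L(x_ix_j)=R_iR_j-R_{ij},\quad L(x_i^2x_l)=R_iL(x_ix_l),$$
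$$2L(x_ix_jx_k)=R_{ijk}-R_iR_{jk}-R_jR_{ik}-R_kR_{ij}+2R_iR_jR_k.$$
Substituting (6) gives the values of [5, Computation 6.4], which we record in the variables $z_i$.

**Computation 5.1 (Rescaled $L$-form).** For $i<j<k$ and arbitrary $l$,
$$L(z_i)=1-b_i,\qquad L(z_i^2)=(1-b_i)^2,\qquad L(z_iz_j)=1-a_i,$$
$$L(z_i^2z_l)=(1-b_i)L(z_iz_l),\qquad L(z_iz_jz_k)=1-a_i-\tfrac12a_j(1-c_i).$$

The values of degree at most two already control the coefficients of an element of $\mathcal A$.

**Lemma 5.2 (Coercivity).** *If $q=y+\sum_{i=1}^n\zeta_iz_i$, then*
$$L(q^2)\ge(n-3)y^2+\frac1{28}\sum_ia_i\zeta_i^2 .$$
*Consequently $|y|+\sum_i|\zeta_i|=O(\varepsilon^{-1/2}\|q\|)$.*

*Proof.* Put $T_k=\sum_{i\ge k}\zeta_i$. We have
$$1-a_i=\tfrac13\sum_{k=1}^ia_k,\qquad 1-b_i=\sum_{k=1}^ib_k,\qquad (1-b_i)^2-(1-a_i)=\frac{3^i-2^{i+1}+1}{4^i}\ge0.$$
Therefore
$$L(q^2)\ge ny^2+2y\sum_kb_kT_k+\tfrac13\sum_ka_kT_k^2 .$$
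Since $2|yb_kT_k|\le\frac16a_kT_k^2+6\cdot3^{-k}y^2$, the right side is at least $(n-3)y^2+\frac16\sum_ka_kT_k^2$. Moreover $\zeta_i=T_i-T_{i+1}$ gives $\sum_ia_i\zeta_i^2\le\frac{14}3\sum_ka_kT_k^2$. This proves the inequality. The last claim follows from Cauchy–Schwarz and $\sum_{i\le n}a_i^{-1}=O(\varepsilon^{-1})$. ∎

## 6. Extraction of bounds from both sides

The LMP evaluated at the boundary point $-w/\rho$ of $\operatorname{rcs}(A_n)$ is the bilinear form
$$B(f,q)=L\big((1-s/\rho)fq\big),\qquad f,q\in\mathcal A.$$
It measures the error of each linearization, because
$$\rho-\operatorname{mult}_f=\rho\,\frac{B(f,f)}{\|f\|^2}.\tag{7}$$
We now compare $B$ with the norm. Expressing $L$ by traces through Theorem 4.2 is Schweighofer's device, see [9] and [8, Proposition 2.18].

**Lemma 6.1 (One dominant direction).** *There is a linear form $\phi$ on $\mathcal A$ with $\phi(1)=1$ and $\phi(s)=\rho$ such that, for all $f\in\mathcal A$,*
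$$\phi(f)^2\le\|f\|^2\le\phi(f)^2+3B(f,f),\qquad 0\le B(f,f)\le\|f\|^2.$$

*Proof.* By Lemma 4.4 we may assume $\rho_2\le\rho/3$. For $f=y+v\cdot\mathbf x$ define
$$\phi(f)=y+\frac{v\cdot\nabla A_n(-w/\rho)}{\prod_{k\ge2}(1-\rho_k/\rho)}.$$
This is linear in $f$. Differentiating $A_n(tw)$ at $t=-1/\rho$ shows that $\phi(s)=\rho$.

Fix $f$. The polynomial $A_n(tw+\lambda v)$ is RZ of degree $n$, so it equals $\det(I+tD+\lambda V)$ as in Theorem 4.2. After an orthogonal conjugation, $D=\operatorname{diag}(\rho_1,\dots,\rho_n)$. Put $X=yI+V$. Differentiating in $\lambda$ at $(t,\lambda)=(-1/\rho,0)$ gives $X_{11}=\phi(f)$.

By (3), $L((ts+\lambda\,v\cdot\mathbf x)^j)=\operatorname{tr}((tD+\lambda V)^j)$ for all $j\ge0$. Comparing coefficients for $j\le3$ gives $L(f^2)=\operatorname{tr}(X^2)$ and $L(sf^2)=\operatorname{tr}(DX^2)$. Hence
$$\|f\|^2=\sum_{k,l}X_{kl}^2,\qquad B(f,f)=\sum_{k\ge2}\Big(1-\frac{\rho_k}\rho\Big)\sum_lX_{kl}^2 .$$
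The weights in the second sum lie in $[\frac23,1]$. As $X$ is symmetric, its rows $k\ge2$ carry at least half of $\|f\|^2-X_{11}^2$. All the inequalities follow. ∎

Thus a vector that almost satisfies the first order conditions is almost optimal. This is a version of the classical residual estimate for Rayleigh quotients.

**Proposition 6.2 (Certificate of optimality).** *Let $h\in\mathcal A$ and $f=s-rh$.*

1. *If $\|h\|\le H$ with $1\le H\le n$, then $\rho-\operatorname{mult}_f=B(f,f)/\rho+O(H^3\vartheta^n)$.*
2. *Let $\mathcal E\subseteq\mathcal A$ be a subspace containing $s$ and $h$. Suppose that $\|h\|=O(1)$ and*
$$B(f,q)=O(r\sqrt\varepsilon\,\|q\|)\quad\text{for all }q\in\mathcal E\cap\ker\phi.\tag{8}$$
*Then every maximizer $f^*$ of (4) over $\mathcal E$ satisfies $\operatorname{mult}_{f^*}=\operatorname{mult}_f+O(\vartheta^n)$. After rescaling $f^*$, we also have $\|f^*-f\|=O(r\sqrt\varepsilon)$.*

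*Proof.* We have $\rho^2\le\|s\|^2\le\rho^2+r^2$ and $B(s,s)\le r^2$. Hence $\|f\|^2=\rho^2(1+O(H\varepsilon))$ and $B(f,f)=O(H^2r^2)$. The first part follows from (7) and Lemma 4.4.

For the second part, (7) gives
$$\frac{B(f^*,f^*)}{\|f^*\|^2}\le\frac{B(f,f)}{\|f\|^2}=O(\varepsilon^2).$$
By Lemma 6.1, $\phi(f)$ and $\phi(f^*)$ are therefore nonzero. Rescale $f^*$ so that they are equal. The same lemma shows that $\|f\|^2$ and $\|f^*\|^2$ are both $\phi(f)^2(1+O(\varepsilon^2))$. So
$$B(f^*,f^*)-B(f,f)\le O(r^2\varepsilon^2).$$
On the other hand, $q=f^*-f$ lies in $\mathcal E\cap\ker\phi$. By Lemma 6.1 and (8),
$$B(f^*,f^*)-B(f,f)=B(q,q)+2B(f,q)\ge\tfrac13\|q\|^2-O(r\sqrt\varepsilon\,\|q\|).$$
Together these inequalities give $\|q\|=O(r\sqrt\varepsilon)$ and $B(f^*,f^*)=B(f,f)+O(r^2\varepsilon)$. Now apply (7). ∎

## 7. The limit of the LMP at the extreme root

To use the certificate we need the entries of $B$. Their limits do not depend on $w$.

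**Notation 7.1 (Limiting data).** Define two sequences and an infinite symmetric matrix by
$$g_i=a_i-c_i,\qquad g_i'=a_i-b_i,$$
$$Q_{ii}=(1-b_i)(a_i-b_i),\qquad Q_{ij}=\tfrac12a_j(1-c_i)\quad(i<j).$$

**Proposition 7.2 (Entries of $B$).** *Uniformly for $1\le i,j\le n$,*
$$B(1,1)=n-1+O(\varepsilon),\qquad B(1,z_i)=g_i'+O(\varepsilon),\qquad B(z_i,z_j)=Q_{ij}+O(\varepsilon),$$
$$B(s,1)=r(1+O(\varepsilon)),\qquad B(s,z_i)=r(g_i+O(\varepsilon)),\qquad B(s,s)=r^2-2e_2'+O(r^2\varepsilon).$$

*Proof.* **Entries involving only $1$ and $s$.** These equal $\sum_{k\ge2}\rho_k^j(1-\rho_k/\rho)$ for $j=0,1,2$. The three estimates follow from $r/\rho=O(\varepsilon)$.

**The entries $B(1,z_i)$ and $B(z_i,z_j)$.** Write $s/\rho=\sum_k\pi_kz_k$ with $\pi_k=2^kw_k/\rho$. Since $e_1=\sum_k(2^k-1)w_k$,
$$\sum_k\pi_k=1+O(\varepsilon),\qquad\sum_k\pi_ka_k=O(\varepsilon).$$
Let $m$ be $z_i$, $z_i^2$, or $z_iz_j$ with $i<j$. Let $\ell(m)$ be, respectively,
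$$1-a_i,\qquad(1-b_i)(1-a_i),\qquad1-a_i-\tfrac12a_j(1-c_i).$$
Computation 5.1 shows that $L(mz_k)=\ell(m)+O(a_k)$ for every $k$:

- if $k$ exceeds all indices in $m$, then $L(mz_k)=\ell(m)$;
- if $k\le i$, both numbers are $1+O(a_k)$;
- if $m=z_iz_j$ and $i<k\le j$, both are $1-a_i+O(a_k)$.

Summing with the weights $\pi_k$ gives
$$L(ms)/\rho=\ell(m)+O(\varepsilon).\tag{9}$$
Finally, $L(m)-\ell(m)$ equals $g_i'$, $Q_{ii}$ and $Q_{ij}$ in the three cases.

**The entries $B(s,z_i)$.** Differentiating (3) gives
$$(\partial_iA_n)(tw)=A_n(tw)\sum_{k\ge0}(-t)^kL(s^kx_i).$$
Read $R_{\{i,j,k\}}$ as $0$ when $i\in\{j,k\}$. Comparing the coefficients of $t^2$, we obtain
$$d:=2^{-i}\sum_{j<k}R_{\{i,j,k\}}w_jw_k=e_2L(z_i)-e_1L(sz_i)+L(s^2z_i).$$
Since $e_1=\rho+r$, this says that
$$\rho B(s,z_i)=e_2L(z_i)-rL(sz_i)-d.\tag{10}$$
We claim that, for all $j<k$,
$$2^{-i}R_{\{i,j,k\}}=(c_i-b_i)R_{jk}+O(2^k).$$
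If $i<j$, then (6) gives $R_{ijk}=((\frac43)^i-1)F_{jk}+O(2^{i+k})$ and $R_{jk}=F_{jk}+O(2^k)$, which proves the claim. If $j\le i$, both terms are $O(2^k)$. Indeed $c_iF_{jk}\le2^k$, and $F_{\{i,j,k\}}\le2^{i+k}$ when the three indices are distinct.

Summing the claim gives
$$d=(c_i-b_i)e_2+O(n2^n)=e_2(c_i-b_i+O(\varepsilon)).$$
By (9) and Lemma 4.4, $rL(sz_i)=e_2(1-a_i+O(\varepsilon))$. Thus (10) becomes $\rho B(s,z_i)=e_2(a_i-c_i+O(\varepsilon))$. As $e_2/\rho=r(1+O(\varepsilon))$, the proof is complete. ∎

## 8. Solving for the eigenvectors

In view of (8), we want to solve $Q\delta=g$ and $Q\delta'=g'$. The recursions of Definition 3.3 perform Gaussian elimination for these systems. The next construction is the back substitution.

**Construction 8.1 (Limiting profiles).** Put
$$U_k=\sum_{l\ge k}\frac{G_l}{P_l}\prod_{j=k}^{l-1}\frac{4\eta_j}{P_j},\qquad\delta_k=\frac{U_k-U_{k+1}}{a_k}.$$
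Define $U'_k$ and $\delta'_k$ in the same way from $G'$.

**Lemma 8.2 (The limiting equations).** *All the series above converge, and $\delta_k,\delta_k'=O((\frac89)^k)$. Moreover,*
$$Q\delta=g,\qquad Q\delta'=g',\qquad g\cdot\delta=\kappa,\qquad g\cdot\delta'=g'\cdot\delta=\mu,\qquad g'\cdot\delta'=\nu.$$

*Proof.* We first show that $P_k\ge\max(1,6\eta_k)$. This holds for $k=1$. If it holds for $k-1$, then
$$P_k\ge1+\tfrac12c_k+4\eta_k+\eta_{k-1}=6\eta_k+c_k+2b_kc_k,$$
so it holds for $k$. Hence $3\eta_k/P_k\le\frac12$ and $4\eta_k/P_k\le\frac23$. Induction now gives $0<G_k\le4c_k$ and $0<G_k'\le4kb_k$. Therefore $U_k,U_k'=O(c_k)$, which proves the claims on convergence and decay. Also $U_k=\sum_{i\ge k}a_i\delta_i$.

By construction, $P_kU_k-4\eta_kU_{k+1}=G_k$. For $k\ge2$, subtract $3\eta_{k-1}/P_{k-1}$ times the preceding equation. This gives
$$(1+\tfrac12c_k)U_k+4\eta_k(U_k-U_{k+1})+3\eta_{k-1}(U_k-U_{k-1})=c_k.\tag{11}$$
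The equation also holds for $k=1$, where the last term on the left is absent.

Put $\tau_i=(1-c_i)/a_i$, so that $\tau_0=0$. Then
$$Q_{ij}=\tfrac12a_ia_j\tau_{\min(i,j)}+\tfrac12a_i\eta_i\mathbf 1_{i=j},\qquad\tau_k-\tau_{k-1}=\frac{1+c_k/2}{4a_k}.$$
Let $\zeta$ be finitely supported and put $Z_k=\sum_{i\ge k}a_i\zeta_i$. Summation by parts and (11) yield
$$\zeta^\top Q\delta=\sum_k\frac{(1+\frac12c_k)Z_kU_k+4\eta_k(Z_k-Z_{k+1})(U_k-U_{k+1})}{8a_k}=\sum_k\frac{c_kZ_k}{8a_k}.$$
Summing geometric series, we find
$$a_i\sum_{k=1}^i\frac{c_k}{8a_k}=g_i,\qquad a_i\sum_{k=1}^i\frac{4b_k}{8a_k}=g_i'.\tag{12}$$
So $\zeta^\top Q\delta=\zeta\cdot g$ for all such $\zeta$, that is, $Q\delta=g$. Replacing the right side of (11) by $4b_k$ gives $Q\delta'=g'$.

Finally, (12) and the recursion for $G_k$ give
$$g\cdot\delta=\sum_k\frac{c_kU_k}{8a_k}=\sum_k\frac{G_k}{8a_k}\Big(U_k-\frac{4\eta_k}{P_k}U_{k+1}\Big)=\sum_k\frac{G_k^2}{8a_kP_k}=\kappa.$$
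The other three products follow in the same way, with $G'$ in place of $G$, or $U'$ in place of $U$, or both. ∎

The estimates in this proof also bound the tail of the series for $\kappa$.

**Computation 8.3 (Size of $\kappa$).** The first twelve terms of the series, multiplied by $10^5$, are each within $1$ of
$$5556,\ 1881,\ 1660,\ 1327,\ 998,\ 715,\ 493,\ 330,\ 215,\ 137,\ 86,\ 53.$$
These integers add up to $13451$. For $k\ge13$ we have $\eta_k>0.99$, and the $k$-th term is at most $(\frac{16}{27})^k/(3\eta_k)$. So the remaining terms add up to less than $0.001$. Hence $0.134<\kappa<0.136$.

## 9. The optimal bound

We can now write the vectors down. Put
$$\hat r=\frac{e_2}{e_1},\qquad y_n=\frac{1-\mu}{n-1-\nu},\qquad\xi=\delta-y_n\delta'.$$

**Proposition 9.1 (Asymptotically optimal vectors).** *Under Convention 4.3, the vector*
$$v^\star=\Big(-\hat ry_n,\ \big(w_i-\hat r\,2^{-i}\xi_i\big)_{i=1}^n\Big)\in\mathbb R^{n+1}$$
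*satisfies $\operatorname{mult}_{v^\star}=\operatorname{mult}(w)+O(\vartheta^n)$, and*
$$\rho-\operatorname{mult}(w)=\frac{B(s,s)}\rho-\gamma_n\Delta+O(\vartheta^n).\tag{13}$$
*Every vector attaining $\operatorname{mult}(w)$ has a nonzero multiple $v$ with*
$$v_i=v_i^\star+O\big(\hat r\,2^{-i}(\tfrac34)^{(n-i)/2}\big),\qquad0\le i\le n.$$

*Proof.* Lemma 8.2 gives
$$Q\xi+y_ng'=g,\qquad g'\cdot\xi+(n-1)y_n=1,\qquad g\cdot\xi+y_n=\gamma_n.\tag{14}$$
The vector $v^\star$ corresponds to $f=s-rh$, where
$$h=\frac{\hat r}r\Big(y_n+\sum_{i=1}^n\xi_iz_i\Big).$$
Here $\hat r/r=1+O(\varepsilon)$, $y_n=O(1/n)$ and $\sum_i|\xi_i|=O(1)$. Since $\|1\|=\sqrt n$ and $\|z_i\|\le1$, we have $\|h\|=O(1)$.

For $i\le n<j$, the numbers $Q_{ij}$, $g_j$ and $g_j'$ lie in $[0,\varepsilon]$. So truncating the sums in (14) at $n$ costs $O(\varepsilon)$. Proposition 7.2 then gives
$$B(h,z_i)=g_i+O(\varepsilon),\qquad B(h,1)=1+O(\varepsilon),\qquad B(h,s)=r(\gamma_n+O(\varepsilon)).$$
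It follows that $B(f,1)$ and all the $B(f,z_i)$ are $O(r\varepsilon)$. By Lemma 5.2, condition (8) holds with $\mathcal E=\mathcal A$. It also follows that $B(f,h)=O(r\varepsilon)$, and so
$$B(f,f)=B(s,s)-rB(h,s)-rB(f,h)=B(s,s)-\gamma_nr^2+O(r^2\varepsilon).$$
Proposition 6.2 proves the first two claims. It also gives $\|f^*-f\|=O(r\sqrt\varepsilon)$ for a rescaled maximizer $f^*$. Lemma 5.2 turns this into the stated estimate for the entries. ∎

The same certificate handles the univariate bound.

**Lemma 9.2 (The univariate bound).** *Under Convention 4.3,*
$$\rho-\operatorname{un}(w)=\frac{B(s,s)}\rho-\frac\Delta{n-1}+O(\vartheta^n).\tag{15}$$

*Proof.* Take $\mathcal E=\operatorname{span}(1,s)$, $h=1/(n-1)$ and $f=s-rh$. Proposition 7.2 gives $B(f,1)=O(r\varepsilon)$ and $B(f,s)=O(r^2)$. The space $\mathcal E\cap\ker\phi$ is spanned by $q=1-s/\rho$. We have $B(f,q)=O(r\varepsilon)$ and $\|q\|\ge1-\rho_2/\rho\ge\frac23$, so (8) holds. Also
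$$B(f,f)=B(s,s)-\frac{r^2}{n-1}+O(r^2\varepsilon).$$
Now apply Proposition 6.2. ∎

*Proof of Theorem 3.4.* Lemma 4.4 gives $\Delta\asymp(\frac98)^n$. Subtracting (13) from (15) gives (1). By Proposition 7.2 and Lemma 4.4,
$$\frac{B(s,s)}\rho=\Delta-\frac{2e_3}{e_1^2}+O(\vartheta^n),$$
so (13) gives (2).

Now let $w=\mathbf 1$. By (5),
$$e_1=2^{n+1}-n-2,\qquad\frac{e_2}{e_1}=\left(\tfrac32\right)^{n+1}-n-2+O(n\varepsilon),$$
$$\Delta=\left(\tfrac98\right)^{n+1}+O(n\varepsilon),\qquad\frac{e_3}{e_1^2}=1+O(n\varepsilon).$$
Note that $n\varepsilon=O(\vartheta^n)$. The identity $e_1r=e_2+r^2-e_2'$ and Lemma 4.4 give $r=e_2/e_1+\Delta-e_3/e_1^2+O(\vartheta^n)$. Hence
$$\rho(n)=e_1-r=2^{n+1}-\left(\tfrac32\right)^{n+1}-\left(\tfrac98\right)^{n+1}+1+O(\vartheta^n).$$
The two diagonal formulas now follow from (1) and (2). ∎

Since $\Delta\to\infty$ while $e_3/e_1^2$ stays bounded, the constant $\kappa$ has a direct meaning.

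**Corollary 9.3 (Accuracy around the diagonal).** *For fixed $K$, uniformly for $w\in[1,K]^n$,*
$$\frac{\operatorname{mult}(w)-\operatorname{un}(w)}{\rho(w)-\operatorname{un}(w)}\longrightarrow\kappa\qquad(n\to\infty).$$

## 10. Other vectors and more variables

In this section $w=\mathbf 1$, so $r=(\frac32)^{n+1}(1+O(\varepsilon))$. The vectors of [5] have a negative head that halves at each step and a tail of ones. We borrow that shape and enlarge the head. This already achieves more than $95\%$ of the optimal gain in the limit.

**Proposition 10.1 (A simple vector).** *Let $v=\big(0,(1-\frac{15}{116}(\frac32)^{n+1}2^{-i})_{i=1}^n\big)$. As $n\to\infty$,*
$$\operatorname{mult}_v(n)-\operatorname{un}(n)\sim\tfrac{15}{116}\left(\tfrac98\right)^{n+1}.$$

*Proof.* Here $f=s-rt\sum_iz_i$ with $t=\frac{15}{116}+O(\varepsilon)$. Summing over all positive indices,
$$\sum_ig_i=1,\qquad\sum_{i,j}Q_{ij}=\sum_i(1-b_i)(a_i-b_i)+3\sum_i(a_i-b_i)=\frac{26}{15}+6=\frac{116}{15}.$$
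Proposition 7.2 gives
$$B(f,f)=B(s,s)-r^2\big(2t-\tfrac{116}{15}t^2\big)+O(n^2r^2\varepsilon).$$
Apply the first part of Proposition 6.2 with $H=n$ and compare with (15). ∎

**Remark 10.2 (Comparison with the earlier guess).** The head of the vector in Theorem 3.2 corresponds roughly to the much smaller value $t=2^{m-2}/r$. The linear part of the gain is then $2t\Delta\sim\frac38(\frac98)^m$, in agreement with [5]. We mention this only as a consistency check.

By Theorem 3.4, a gain beyond $\kappa(\frac98)^{n+1}$ in the leading term requires a different LMP. It is asked in [5, Section 15] whether more variables can help. We show that they do, using
$$\tilde A_n(\mathbf x,\mathbf u)=A_n^h(\mathbf x,\mathbf 1+\mathbf u).$$
This polynomial is RZ. Indeed, stability makes $t\mapsto A_n^h(v+te)$ real rooted for real $v$ and positive $e$. As $A_n^h(\mathbf 0,\mathbf 1)=1$, this persists in the limit $e=(\mathbf 0,\mathbf 1)$. By homogeneity, $A_n^h(e+tv)$ is then real rooted too.

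The form $\tilde L=L_{\tilde A_n}$ extends $L$. Hence the slice $\mathbf u=0$ of $S(\tilde A_n)$ is a spectrahedron of size $2n+1$ lying between $\operatorname{rcs}(A_n)$ and $S(A_n)$.

**Proposition 10.3 (Ascent variables raise the constant).** *Put*
$$\omega_l=\frac{c_l-b_l}{1-b_l},\qquad\tilde\kappa=\sum_{l\ge1}\frac{(c_l-b_l)^2}{1-b_l},\qquad f=\sum_{i=1}^nx_i-\left(\tfrac32\right)^{n+1}\sum_{l=1}^n\omega_lu_l.$$
*Then $\tilde\kappa>\frac{17}{105}>0.16>\kappa$. As $n\to\infty$, the diagonal bound given by $f$ satisfies*
$$\frac{\tilde L(sf^2)}{\tilde L(f^2)}-\operatorname{un}(n)\sim\tilde\kappa\left(\tfrac98\right)^{n+1}.$$

*Proof.* A permutation with $k$ descents has $k+1$ increasing runs. The letters that are not ascent tops are the first letters of the runs, and one of them is $1$. Let $N_{k,l}$ count the permutations with $k$ descents in which $l+1$ starts a run. Then
$$\tilde A_n(t\mathbf 1,\mathbf u)=\big(1+E_1(\mathbf u)t+E_2(\mathbf u)t^2+\cdots\big)\prod_l(1+u_l),$$
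where $E_1=\sum_lN_{1,l}/(1+u_l)$ and $\partial_lE_2(0)=-N_{2,l}$. Put $h=\sum_{l\le n}\omega_lu_l$. Taking logarithms and comparing with (3), we get
$$\tilde L(h^2)=\sum_l\omega_l^2,\qquad\tilde L(sh)=\sum_lN_{1,l}\,\omega_l,$$
$$\tilde L(sh^2)=\sum_lN_{1,l}\,\omega_l^2,\qquad\tilde L(s^2h)=\sum_l(e_1N_{1,l}-N_{2,l})\,\omega_l.$$

To estimate $N_{k,l}$ for $k=1,2$, record for each letter $1,\dots,n+1$ the number of its run. This injects the permutations with $k$ descents into $\{1,\dots,k+1\}^{n+1}$. By (5), only $O(nk^n)$ words are missed. The letter $l+1$ starts a run exactly when symbol number $l+1$ differs from all earlier symbols. There are $k^l(k+1)^{n+1-l}$ such words. Hence, uniformly in $l$,
$$N_{1,l}=\rho\,(b_l+O(\varepsilon)),\qquad N_{2,l}=\rho r\,(c_l+O(\varepsilon)).$$

Define $\tilde B$ from $\tilde L$ as $B$ was defined from $L$. Since $\omega$ is summable,
$$\tilde B(h,h)=\sum_l\Big(1-\frac{N_{1,l}}\rho\Big)\omega_l^2=\tilde\kappa+O(\varepsilon),\qquad \tilde B(s,h)=\sum_l\frac{N_{2,l}-rN_{1,l}}\rho\,\omega_l=r(\tilde\kappa+O(\varepsilon)).$$
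Therefore $\tilde B(f,f)=B(s,s)-\tilde\kappa r^2+O(r^2\varepsilon)$, while $\tilde L(f^2)=\rho^2(1+O(\varepsilon))$. The asymptotic formula follows from (15) and the analogue of (7).

Finally, $1/(1-b_l)>1+b_l$ gives
$$\tilde\kappa>\sum_{l\ge1}(1+b_l)(c_l-b_l)^2=\frac2{15}+\frac1{35}=\frac{17}{105}.\qquad∎$$

## 11. Conclusion

The bound given by $S(A_n)$ is now known up to $o(1)$, on the diagonal and along positive directions with bounded coordinate ratios. Its gain over the univariate relaxation has order $(\frac98)^n$. So does its remaining error, which is asymptotically the fraction $1-\kappa$ of the univariate error.

On the diagonal, the ascent variables reduce this limiting fraction to at most $1-\tilde\kappa$. We have not determined the optimal constant for that larger LMP. We also leave open whether some combinatorial lifting has an error of smaller exponential order.

## References

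1. P. Brändén, J. Haglund, M. Visontai, D. G. Wagner, *Proof of the monotone column permanent conjecture*, in: Notions of Positivity and the Geometry of Polynomials, Birkhäuser, 2011, 63–78.
2. R. Ehrenborg, E. Steingrímsson, *The excedance set of a permutation*, Adv. in Appl. Math. 24 (2000), 284–299.
3. A. González Nevado, *A method for establishing asymptotically accurate bounds for extremal roots of Eulerian polynomials using polynomial stability preservers*, dissertation, arXiv:2503.04628.
4. A. González Nevado, *Spectrahedral relaxations of Eulerian rigidly convex sets*, arXiv:2507.03800.
5. A. González Nevado, *Guessing sequences of eigenvectors for LMPs defining spectrahedral relaxations of Eulerian rigidly convex sets*, arXiv:2507.18434.
6. J. Haglund, M. Visontai, *Stable multivariate Eulerian polynomials and generalized Stirling permutations*, European J. Combin. 33 (2012), 477–487.
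7. J. W. Helton, V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math. 60 (2007), 654–674.
8. D. Sawall, M. Schweighofer, *Spectrahedral relaxations and tightenings of rigidly convex sets*, arXiv:2610.37850.
9. M. Schweighofer, *Spectrahedral relaxations of hyperbolicity cones*, arXiv:1907.13611.
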